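# Root-n Inference for Sparse Vector Autoregressions Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vector autoregression, the covariance matrix of the regressors is determined by the model parameters. We ask what this is worth for inference on a single coefficient. Consider a $p$-dimensional Gaussian VAR(1) process with $s$ non-zero coefficients, whose innovation precision matrix has $k$ non-zero entries per column. We show that the minimax rate is
$$n^{-1/2}+k\,\frac{\log p}{n}+s\Big(\frac{\log p}{n}\Big)^{3/2}.$$
Root-$n$ inference therefore extends to $s\asymp n/\log^{3/2}p$, whereas in regression with unknown design it ends at $s\asymp\sqrt n/\log p$. At the latter threshold the efficiency bound jumps. Below it, the de-sparsified estimator of Krampe, Kreiss and Paparoditis is efficient. Above it, a lag-augmented estimator with a larger variance is efficient. We also give a bootstrap for simultaneous inference on all coefficients under nearly linear sparsity.

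## 1. Introduction

De-sparsified estimators have become the usual route to confidence intervals in high-dimensional time series models. To describe the setting, let $\{X_t\}$ be a stationary $p$-dimensional process with
$$X_t=AX_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,\Sigma),\tag{1}$$
and suppose that $X_0,\dots,X_{n+1}$ are observed, with $n$ even. Both $A$ and $\Sigma$ are unknown, and the target is an entry $A_{jr}$. Put $\Gamma=\operatorname{Var}(X_t)$, $\Omega=\Sigma^{-1}$ and
$$\mu=\sqrt{\log p/n}.$$
For vectors, $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ have their usual meaning. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are operator norms and $\|\cdot\|_F$ is the Frobenius norm. The entrywise quantities are written $|\cdot|_0,|\cdot|_1,|\cdot|_\infty$.

For i.i.d. regression with $s$ non-zero coefficients, the de-sparsified lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) is asymptotically normal when $s=o(\sqrt n/\log p)$. Cai and Guo (2017) showed that this square-root barrier is real when the design covariance is unknown: the optimal interval length is $n^{-1/2}+s\mu^2$. Nearly linear sparsity is possible when that covariance is known or has a very sparse inverse; see Javanmard and Montanari (2018) and Bellec and Zhang (2022).

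For VAR models, we refer to Neykov et al. (2018), Zheng and Raskutti (2019), Deshpande et al. (2019), Adamek et al. (2023) and Dettaa and Wang (2024). The weakest requirement in these papers is that a row of $A$ has $o(\sqrt n/\log p)$ non-zero entries.

Krampe, Kreiss and Paparoditis (2018) point out that the design covariance of a VAR is not a free parameter, since $\Gamma=A\Gamma A^\top+\Sigma$. They solve this equation with regularized estimators of $A$ and $\Sigma$ to obtain $\hat\Gamma$. With $\hat u=\hat\Gamma^{-1}e_r$, their estimator is
$$\hat A^{(de)}_{jr}=\hat A_{jr}+\frac{\sum_t\hat u^\top X_t\,(X_{t+1,j}-e_j^\top\hat AX_t)}{\sum_t\hat u^\top X_t\,X_{t,r}}.\tag{2}$$
They prove that it has asymptotic variance $\Sigma_{jj}(\Gamma^{-1})_{rr}$, without assuming that $\Gamma^{-1}$ is sparse. Their observation raises a question. Given that $\Gamma$ is tied to $A$, does a VAR behave like a regression with known design, or like one with unknown design?

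Under the total sparsity condition $|A|_0\le s$ of Basu and Michailidis (2015), it behaves like neither. Our results are as follows.

1. The coefficient matrix contributes $s\mu^3$ to the minimax rate, in place of $s\mu^2$ (Theorems 1 and 4). The rate is attained in polynomial time, without a minimal signal condition and without knowledge of the sparsity. Row $j$ of $A$ and row $r$ of $\Gamma^{-1}$ may both have order $s$ non-zero entries.
2. At a fixed finite-dimensional VAR with diagonal $\Sigma$, embedded among white noise series, the efficiency bound is $\Sigma_{jj}(\Gamma^{-1})_{rr}$ below the square-root barrier. Above the barrier it is $\Sigma_{jj}(\Sigma^{-1})_{rr}$ (Theorem 5).
3. Under the row and column sparsity used by Krampe et al., the regression rate returns. The gain is also lost for order two (Theorem 6).

The cubic term has a simple interpretation. In regression, a variable confounds the target through two undetectable parameters of size $\mu$: its coefficient, and its correlation with the regressor of interest. In (1) with diagonal $\Sigma$, that correlation must be produced by the dynamics, along a path
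$$X_{t+1,j}\leftarrow X_{t,a}\leftarrow X_{t-1,b}\to X_{t,r}.$$
This path has three coefficients. If one of them is large, it can be detected and the path blocked.

Several of our ingredients are known.

- Lag augmentation goes back to Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996). Montiel Olea et al. (2024) study robustness to local misspecification in fixed dimension, which is close in spirit to Theorem 5. Our model, however, is correctly specified.
- Estimated innovations serve as instruments in Dufour and Wang (2024) and Dettaa and Wang (2024). Exact orthogonalization against selected variables appears in Zhang and Zhang (2014).
- Our gradient recursion is a proximal form of that of Nguyen et al. (2017), and our sample splitting follows Newey and Robins (2018).
- Our lower bounds use sparse mixtures, as in Ren et al. (2015) and Cai and Guo (2017).

The new step is to apply the VAR filter to the optimality conditions of two partially unpenalized lasso problems. This gains a factor $\mu$ in the bias.

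Section 2 constructs the estimator and derives its distribution. Section 3 treats the bootstrap, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in Section 6.

## 2. Lag-Augmented De-Sparsified Estimators

### 2.1 Construction of the estimator

Let $Y_t=(X_t^\top,X_{t-1}^\top)^\top$, $G=\operatorname{Var}(Y_t)$ and $\Pi=(I_p,-A)$. We write $\theta^{(1)},\theta^{(2)}$ for the two halves of $\theta\in\mathbb R^{2p}$. Since $\Pi Y_t=\varepsilon_t$, we have
$$\Pi G=(\Sigma,0).\tag{3}$$
This is the form in which we use the link between $\Gamma$ and $A$. Define
$$\beta_j=\binom{A^\top e_j}{0},\qquad \gamma_r=\Pi^\top\Omega e_r .$$
These vectors solve $G\beta_j=E(Y_tX_{t+1,j})$ and $G\gamma_r=\binom{e_r}{0}$. Moreover, $\gamma_r^\top Y_t$ is the $r$th entry of $Z_t=\Omega\varepsilon_t$.

We estimate both vectors by a lasso recursion that uses new observations at each step. Let $\eta$ and $\kappa$ be constants, specified in Section 2.2, and set
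$$\lambda=\kappa\mu,\quad q=1-\frac{\eta^2}2,\quad R=\Big\lceil\frac{\log n}{\log(1/q)}\Big\rceil,\quad N_i=\Big\lceil\frac{(1-q)n}{36}\Big(q^i+\frac1R\Big)\Big\rceil .$$
A *group* consists of blocks $\mathcal I_0,\dots,\mathcal I_R$ of consecutive time points, with lengths $N_0,\dots,N_R$. Let $\hat G_i$ be the average of $Y_tY_t^\top$ over $\mathcal I_i$. For $F\subset\{1,\dots,2p\}$, the map $\operatorname{soft}_F$ leaves the coordinates in $F$ unchanged and soft-thresholds the others at $\eta\lambda$.

Given $h_0$, start from $\theta_0=0$ and compute
$$\theta_{i+1}=\operatorname{soft}_F(\theta_i+\eta h_i)\quad(0\le i\le R),\qquad h_i=h_{i-1}-\hat G_i(\theta_i-\theta_{i-1})\quad(1\le i\le R).\tag{4}$$
The output is $\hat\theta=\theta_{R+1}$.

Place three groups in the first half of $\{1,\dots,n\}$. Keep all their blocks at distance at least $\kappa\log p$ from each other and from the second half.

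*Step 1:* For each $j$, run (4) on the first group with $F=\emptyset$ and $h_0=N_0^{-1}\sum_{t\in\mathcal I_0}Y_tX_{t+1,j}$. Let $\hat A$ be the matrix whose rows are the resulting vectors $\hat\theta^{(1)}$. For the next two steps put $F=\{p+a:\hat Ae_a\neq0\}$.

*Step 2:* For each $j$, run (4) on the second group with this $F$, and with $h_0$ given by the same formula. Call the output $\hat\beta_j$.

*Step 3:* For each $r$, run (4) on the third group with this $F$ and $h_0=\binom{e_r}{0}$. Call the output $\hat\gamma_r$.

*Step 4:* For $t>n/2$ put $\hat\varepsilon_{t+1,j}=X_{t+1,j}-X_t^\top\hat\beta_j^{(1)}$ and $\hat Z_{t,r}=Y_t^\top\hat\gamma_r$, and compute
$$e_r^\top\hat\beta_j^{(1)}+\frac2n\sum_{t=n/2+1}^n\hat\varepsilon_{t+1,j}\hat Z_{t,r}.\tag{5}$$

Repeat these steps with the two halves exchanged. Our estimator $\tilde A_{jr}$ is the mean of the two values of (5). We also put
$$\hat\Sigma=\frac1n\sum_{t=1}^n\hat\varepsilon_{t+1}\hat\varepsilon_{t+1}^\top,\qquad \hat\Omega=\frac1n\sum_{t=1}^n\hat Z_t\hat Z_t^\top,\qquad\hat\sigma_{jr}^2=\hat\Sigma_{jj}\hat\Omega_{rr}.$$
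Thus every series selected as a predictor in Step 1 receives an unpenalized second lag. The coefficients $\hat\beta_j^{(2)}$ are fitted and then discarded.

### 2.2 Asymptotic distribution

Fix $K\ge2$ and $\rho\in(0,1)$.

**Assumption 1.** The pair $(A,\Sigma)$ belongs to the class $\Theta(s,k)$ defined by the following conditions.

(i) $|A|_0\le s$, and $\|A^l\|_2\le K\rho^l$ for all $l\ge0$.

(ii) Every column of $\Omega$ has at most $k$ non-zero entries.

(iii) $\|\Sigma\|_2\le K$, and $\|(\Sigma_{TT})^{-1}\|_1\le K$ for every index set $T$.

**Assumption 2.** We have $1\le k\le s$, $p\ge n$ and $(s+\log p)\log p\le c_0n$.

Condition (iii) is of the type that Javanmard and Montanari (2018) impose on the design covariance. Here it concerns only the innovations. It holds for well-conditioned block diagonal matrices with bounded blocks, and for bounded, uniformly diagonally dominant matrices. No bound on $\|\Gamma^{-1}\|_1$ is required. Assumption 2 allows $s$ up to a constant multiple of $n/\log p$.

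Under Assumption 1, the spectra of $\Sigma$ and $\Gamma$ lie in $[1/K,K^3/(1-\rho^2)]$. Writing $Y_t$ in terms of $(\varepsilon_t,X_{t-1})$ shows that the spectrum of $G$ lies in $[\eta,1/\eta]$ for
$$\eta=(1-\rho^2)K^{-3}(1+K)^{-2}.$$
We use this $\eta$ in (4). The constant $\kappa$ is taken large, depending on $K$ and $\rho$. Then $c_0$ is taken small, depending on $K,\rho,\kappa$; this also forces $n$ to be large. The blocks and gaps occupy at most $n/4+O(\log^2p)$ time points, so they fit into half of the sample.

**Theorem 1.** *Under Assumptions 1 and 2, write*
$$\tilde A_{jr}-A_{jr}=\frac1n\sum_{t=1}^n\varepsilon_{t+1,j}Z_{t,r}+\Delta_{jr}.$$
*There is $C=C(K,\rho,\kappa)$ such that, for all $j,r$ and $1\le x\le3\log p$,*
$$P\Big(|\Delta_{jr}|>C\big(k\mu^2+s\mu^3+\mu\sqrt{sx/n}\big)\Big)\le Ce^{-x}.$$
*Moreover, $|\hat\Sigma-\Sigma|_\infty+|\hat\Omega-\Omega|_\infty\le C(\mu+s\mu^2)$ with probability at least $1-C/p$.*

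**Corollary 2.** *If in addition $k\log p=o(\sqrt n)$ and $s\log^{3/2}p=o(n)$, then, uniformly over $\Theta(s,k)$ and $j,r$,*
$$\sqrt n(\tilde A_{jr}-A_{jr})/\hat\sigma_{jr}\overset{D}\to\mathcal N(0,1),\qquad \hat\sigma_{jr}^2=\Sigma_{jj}\Omega_{rr}+o_P(1).$$

## 3. Bootstrap Based Inference

The leading term in Theorem 1 does not involve $A$, so the bootstrap need not generate a time series. Let $\mathcal G\subset\{1,\dots,p\}^2$ be any non-empty set of indices, and put
$$T_n=\max_{(j,r)\in\mathcal G}\sqrt n\,|\tilde A_{jr}-A_{jr}|/\hat\sigma_{jr}.$$

*Step 1:* Draw a $p\times p$ matrix $E^*$ of independent standard normal variables, and set $W^*=\hat\Sigma^{1/2}E^*\hat\Omega^{1/2}$.

*Step 2:* Approximate the law of $T_n$ by the conditional law of $T_n^*=\max_{(j,r)\in\mathcal G}|W^*_{jr}|/\hat\sigma_{jr}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $(s+k^2+\log^2p)\log^3p=o(n)$. Then, uniformly over $\Theta(s,k)$ and $\mathcal G$,*
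$$\sup_x\big|P(T_n\le x)-P^*(T_n^*\le x)\big|=o_P(1).$$

This gives simultaneous intervals for all $p^2$ coefficients. It also gives a max-type test of the hypothesis that $A_{jr}=0$ on $\mathcal G$.

## 4. Optimality

### 4.1 The minimax rate

Throughout this section $\nu>0$ is fixed.

**Theorem 4.** *Suppose that Assumption 2 holds, $k^2\log p\le n$ and $p\ge s^{2+\nu}$. Let $j\ne r$ and*
$$\psi_n=n^{-1/2}+k\mu^2+s\mu^3.$$
*Then $\tilde A_{jr}-A_{jr}=O_P(\psi_n)$ uniformly over $\Theta(s,k)$. Conversely, there is $c>0$ such that, for large $n$,*
$$\inf_{\check a}\sup_{\Theta(s,k)}P\big(|\check a-A_{jr}|\ge c\psi_n\big)\ge1/3,$$
*where the infimum is over all estimators.*

In this range, the rate $n^{-1/2}$ is attainable if and only if $k=O(\sqrt n/\log p)$ and $s=O(n/\log^{3/2}p)$. As far as rates are concerned, the square-root barrier applies only to the innovations.

### 4.2 The efficiency bound

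Fix a stable $p_0\times p_0$ matrix $A_0$, a positive diagonal matrix $\Sigma_0$, and indices $j,r\le p_0$. Let $\Gamma_0$ be the corresponding stationary covariance. Embed this process in dimension $p$ by setting $\Sigma=\Sigma_0\oplus I_{p-p_0}$, and consider the neighbourhood
$$\mathcal A_n=\{A:\ |A|_0\le s,\ \|A-A_0\oplus0\|_F\le n^{-1/5}\}.$$
Let $\ell$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. The local minimax risk is
$$\mathcal R_n=\inf_{\check a}\sup_{A\in\mathcal A_n}E\,\ell\big(\sqrt n(\check a-A_{jr})\big).$$

**Theorem 5.** *Let $s\ge p_0^2$, $p\ge\max(n,s^{2+\nu})$ and $\log p=o(\sqrt n)$.*

*(a) If $s\log p=o(\sqrt n)$, then*
$$\mathcal R_n\to E\,\ell\big(\mathcal N(0,\Sigma_{0,jj}(\Gamma_0^{-1})_{rr})\big).$$
*The limit is attained by (2), computed from $\hat A$ and the diagonal of $\hat\Sigma$.*

*(b) If $s\log p/\sqrt n\to\infty$ and $s\log^{3/2}p=o(n)$, then*
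$$\mathcal R_n\to E\,\ell\big(\mathcal N(0,\Sigma_{0,jj}(\Sigma_0^{-1})_{rr})\big).$$
*The limit is attained by $\tilde A_{jr}$.*

By the Woodbury identity, the variance in (b) is strictly larger whenever row $r$ of $A_0$ is non-zero. In that case no estimator has the limit law of Krampe et al. uniformly over $\mathcal A_n$ in regime (b), even if $\Sigma$ is known. For the coefficient $a$ of one AR(1) series observed among white noise series, the bound jumps from $1-a^2$ to $1$.

The proof shows why. Undetectable series can carry a signal from the first $p_0$ series back to them, which imitates a second lag of size $s\mu^2$. Once this exceeds $n^{-1/2}$, knowing that the order is one no longer helps.

### 4.3 Other sparsity patterns and higher order

Let $\Theta'(k_1)$ be the class obtained from $\Theta(s,1)$ by dropping the condition $|A|_0\le s$, and requiring instead at most $k_1$ non-zero entries in each row and column of $A$.

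**Theorem 6.** *Let $j\neq r$. Rates are understood as in Theorem 4.*

*(a) Suppose that $k_1\ge2$, $p\ge k_1^{2+\nu}$, and Assumption 2 holds with $s=k_1$. Then the minimax rate over $\Theta'(k_1)$ is $n^{-1/2}+k_1\mu^2$. The lower bound remains true under the further restriction $|A|_0\le p$.*

*(b) Suppose that $s\ge3$, $p\ge s^{2+\nu}$, and Assumption 2 holds. Consider stable Gaussian VAR(2) processes with diagonal $\Sigma$ and at most $s$ non-zero coefficients. The $(j,r)$ entry of the first lag matrix cannot be estimated at a rate faster than $s\mu^2$.*

These results compare the two notions of sparsity. Take $\Sigma$ diagonal and $p=n^3$, and impose both $k_1=n^\alpha$, with $\alpha<1$, and $s=n^\beta$. Root-$n$ estimation is possible if $\alpha<1/2$ or $\beta<1$. It is impossible if $\alpha>1/2$ and $\beta>1$. For the last claim, apply (a) to a subsystem of dimension $\min(s,p)$ with sparsity $n^{\alpha'}$, where $1/2<\alpha'<\min(\alpha,\beta/2)$.

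## 5. Conclusions

In a totally sparse VAR(1) model, the link between the coefficients and the design covariance lowers the unavoidable bias from $s\mu^2$ to $s\mu^3$. Crossing the square-root barrier then costs a constant factor in variance. For diagonal $\Sigma$, this factor is exactly the cost of lag augmentation.

The results assume Gaussian innovations. The tuning constants depend on $K$ and $\rho$ and were chosen for the proofs, and we have not studied finite sample performance. The efficiency bound in the critical window $s\log p\asymp\sqrt n$ remains open.

## 6. Proofs

Write $L=\log p$. The constants $c$ and $C$ may change from line to line.

**Lemma 7.** *Let $U_t,V_t$ be linear forms in $(X_{t-1},X_t,X_{t+1})$ with fixed coefficient vectors $u,v$. For a block $\mathcal I$ of length $N$ and $1\le x\le N$,*
$$P\Big(\Big|\frac1N\sum_{t\in\mathcal I}U_tV_t-EU_tV_t\Big|>C\|u\|_2\|v\|_2\sqrt{x/N}\Big)\le4e^{-x}.$$

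*Proof.* Take $u,v$ of unit length. Since $\sum_l\|A^l\Gamma\|_2\le C$, the Gaussian vectors $(U_t\pm V_t)_{t\in\mathcal I}$ have covariance matrices of bounded norm. By Lemma 1 of Laurent and Massart (2000), a sum of independent $\chi_1^2$ variables with weights $a_i\ge0$ deviates from its mean by more than $2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at most $2e^{-x}$. Apply this to $\sum_t(U_t\pm V_t)^2$ and subtract. ∎

**Lemma 8.** *Consider the stretches of observations used by the $3(R+1)$ blocks and by (5). Their joint law is within total variation distance $p^{-3}$ of the product of their marginal laws.*

*Proof.* By the chain rule and the Markov property, the Kullback–Leibler divergence is a sum of $3(R+1)$ mutual informations between $X_0$ and $X_l$, each with $l\ge\kappa L-2$. Such a term equals $-\frac12\log\det(I_p-DD^\top)$, where $D=\Gamma^{-1/2}A^l\Gamma^{1/2}$. It is therefore at most $Cp\rho^{2l}$. For large $\kappa$, Pinsker's inequality gives the claim. ∎

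In the next lemma and in the proof of Theorem 1, the stretches are treated as independent.

**Lemma 9.** *Fix $F$. Let $\theta^*$ be $\beta_j$ or $\gamma_r$, with the corresponding $h_0$. Put $S=F\cup\operatorname{supp}\theta^*$, and suppose that $|S|\le C_1s$, with $c_0$ small depending also on $C_1$. On an event $\mathcal E$ of probability at least $1-p^{-4}$, the output of (4) satisfies*
$$\|\hat\theta-\theta^*\|_0\le C|S|,\qquad\|\hat\theta-\theta^*\|_2\le C\lambda\sqrt{|S|},\tag{6}$$
$$G(\theta^*-\hat\theta)=\lambda z+\xi,\qquad\|\Pi\xi\|_\infty\le\lambda/2.\tag{7}$$
*Here $z$ is a subgradient of $\theta\mapsto\|\theta_{F^c}\|_1$ at $\hat\theta$. For every fixed $w$ and $1\le x\le6L$,*
$$P\big(\mathcal E\cap\{|w^\top\xi|>C\|w\|_2\sqrt{x/n}\}\big)\le Ce^{-x}.\tag{8}$$

*Proof.* In this proof $C$ does not depend on $\kappa$ or $C_1$. We have $\|\theta^*\|_2\le2K^2$, and we may assume $\lambda^2|S|\le1$. Put $B=I_{2p}-\eta G$, so that $\|B\|_2\le1-\eta^2$. Define
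$$d_i=\theta_i-\theta_{i-1},\quad \zeta_i=(\hat G_i-G)d_i,\quad \xi_i=h_i-G(\theta^*-\theta_i),\quad y_i=\theta_i+\eta h_i.$$
The recursion gives
$$\xi_i=\xi_0-\sum_{l=1}^i\zeta_l,\qquad y_i=\theta^*+B(\theta_i-\theta^*)+\eta\xi_i,\qquad y_i-y_{i-1}=Bd_i-\eta\zeta_i.$$
Let
$$T_i=S\cup\{a:|(B(\theta_i-\theta^*))_a|>\eta\lambda/2\}.$$
Both $\theta_i$ and $T_i$ depend only on the blocks $\mathcal I_0,\dots,\mathcal I_{i-1}$.

*Distance to $\theta^*$.* Suppose that $\|\xi_i\|_\infty\le\lambda/2$. Then $\theta_{i+1}$ is supported in $T_i$. Also $\operatorname{soft}_F(\theta^*+\eta\xi_i)-\theta^*$ is supported in $S$, with entries at most $2\eta\lambda$ in absolute value. Since $\operatorname{soft}_F$ is non-expansive,
$$\|\theta_{i+1}-\theta^*\|_2\le q\|\theta_i-\theta^*\|_2+2\eta\lambda\sqrt{|S|}.$$
Hence, if $\|\xi_l\|_\infty\le\lambda/2$ for all $l<i$,
$$\|\theta_i-\theta^*\|_2\le q^i\|\theta^*\|_2+C\lambda\sqrt{|S|},\qquad |T_i|\le C\big(|S|+q^{2i}\|\theta^*\|_2^2/\lambda^2\big).\tag{9}$$

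*Contraction of the increments.* Let $\mathcal E_0=\{\|\xi_0\|_\infty\le C\mu\}$. For $1\le i\le R$, let $\mathcal E_i$ be the part of $\mathcal E_{i-1}$ on which
$$\|\zeta_i\|_\infty\le C\|d_i\|_2\sqrt{L/N_i},\qquad\|(\zeta_i)_{T_{i-1}\cup T_i}\|_2\le\eta\|d_i\|_2/2.\tag{10}$$
We claim that on $\mathcal E_i$
$$\|\xi_i\|_\infty\le\lambda/2,\qquad\|d_{i+1}\|_2\le q^i\|d_1\|_2\le Cq^i.\tag{11}$$
For $i=0$ this follows from (9) if $\kappa$ is large. Assume it for all smaller indices. Since $N_l\ge cnq^l$,
$$\|\xi_i\|_\infty\le C\mu+C\mu\sum_{l\ge1}q^{l/2}\le\lambda/2$$
for large $\kappa$. Thus $\theta_i$ and $\theta_{i+1}$ are supported in $T_{i-1}\cup T_i$. Soft-thresholding acts coordinatewise, so
$$\|d_{i+1}\|_2\le\|(Bd_i-\eta\zeta_i)_{T_{i-1}\cup T_i}\|_2\le q\|d_i\|_2.$$
This proves (11).

*Probability of the events.* Lemma 7 gives $P(\mathcal E_0^c)\le p^{-6}$. For $i\ge1$, condition on the earlier blocks, so that $d_i$ and $T=T_{i-1}\cup T_i$ are fixed. On $\mathcal E_{i-1}$, the bounds (9) and $N_i\ge cn\max(q^i,1/R)$ give
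$$\frac{|T|+L}{N_i}\le C\frac{(|S|+L)R}{n}+\frac C{\kappa^2L}.$$
As $R\le CL$, the right side is arbitrarily small if $c_0$ is small. Apply Lemma 7 to the coordinate vectors, and to a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^{|T|}$ points. This shows that (10) fails with conditional probability at most $p^{-6}$. Hence $P(\mathcal E_R^c)\le p^{-5}$.

*Conclusion.* We have $q^R\le1/n$, and $\theta^*=0$ if $S$ is empty. So (9) implies (6) on $\mathcal E_R$.

The last thresholding step reads $y_R-\hat\theta=\eta\lambda z$ for a subgradient $z$. Rearranging gives the identity in (7), with
$$\xi=-\xi_0+\sum_{i=1}^R\zeta_i+\eta^{-1}Bd_{R+1}.$$
Apply Lemma 7 to $w^\top\xi_0$, and conditionally to $w^\top\zeta_i$ with $x+i$ in place of $x$. On $\mathcal E_R$, outside an event of probability $4\sum_{i\ge0}e^{-x-i}$, we obtain
$$|w^\top\xi|\le C\|w\|_2\Big(\sum_{i\ge0}q^{i/2}\sqrt{(x+i)/n}+\frac1n\Big)\le C\|w\|_2\sqrt{x/n}.$$
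Taking $x=6L$ and letting $w$ run over the rows of $\Pi$ shows that, for large $\kappa$, the event $\mathcal E=\mathcal E_R\cap\{\|\Pi\xi\|_\infty\le\lambda/2\}$ has the required probability. ∎

**Lemma 10.** *Suppose that $\Sigma u+\lambda z=e_r+b+f$, where $z$ is a subgradient of $\|\cdot\|_1$ at $u$ and $\|b\|_\infty\le\lambda/2$. Then*
$$\|u-\Omega e_r\|_1\le6Kk\lambda+K\|f\|_1.$$

*Proof.* Let $\Psi(y)$ be the minimizer of $\frac12x^\top\Sigma x-y^\top x+\lambda\|x\|_1$, so that $u=\Psi(e_r+b+f)$. The map $\Psi$ is continuous. The set of $y$ for which $\Psi(y)$ has a given sign vector $\sigma$, with support $T$, is convex. On this set $\Psi(y)_T=(\Sigma_{TT})^{-1}(y_T-\lambda\sigma_T)$. Splitting a segment into finitely many such pieces and using Assumption 1(iii), we get
$$\|u-\Psi(e_r+b)\|_1\le K\|f\|_1.$$

Now put $v=\Psi(e_r+b)-\Omega e_r$ and $S=\operatorname{supp}(\Omega e_r)$. Multiplying the optimality condition by $v$ gives
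$$K^{-1}\|v\|_2^2\le v^\top\Sigma v\le\tfrac32\lambda\|v_S\|_1-\tfrac12\lambda\|v_{S^c}\|_1.$$
Hence $\|v\|_2\le\frac32K\lambda\sqrt k$ and $\|v\|_1\le4\sqrt k\|v\|_2$. ∎

*Proof of Theorem 1.* It suffices to treat one of the two halves. Lemma 8 adds at most $p^{-3}\le e^{-x}$ to each failure probability.

Apply (6) to each row in Step 1 and sum over the rows. With probability at least $1-p^{-3}$,
$$|\hat A-A|_0\le Cs,\qquad\|\hat A-A\|_F\le C\sqrt s\,\mu,\qquad|\hat A-A|_1\le Cs\mu.\tag{12}$$
Condition on the first group and assume (12). Then $|F|\le Cs$, $\|\beta_j\|_0\le s$ and $\|\gamma_r\|_0\le k+s$, so Lemma 9 applies to Steps 2 and 3. We work on its events.

Let $(z,\xi)$ and $(\bar z,\bar\xi)$ be the vectors in (7) for $\hat\beta_j$ and $\hat\gamma_r$, respectively. Put
$$\delta=(\beta_j-\hat\beta_j)^{(1)},\qquad v=\gamma_r-\hat\gamma_r.$$
By (6), both have Euclidean norm at most $C\sqrt s\,\mu$.

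Multiply (7) by $\Pi$ and use (3). This gives
$$\Sigma\delta=g-f,\qquad \Sigma v^{(1)}=\lambda\bar z^{(1)}+\Pi\bar\xi-\bar f,\tag{13}$$
where
$$g=\lambda z^{(1)}+\Pi\xi,\qquad f=\lambda Az^{(2)},\qquad\bar f=\lambda A\bar z^{(2)}.$$
The subgradients vanish on $F$, so $\hat Az^{(2)}=\hat A\bar z^{(2)}=0$. We may therefore replace $A$ by $A-\hat A$ in $f$ and $\bar f$. By (7), (12), and Lemma 10 with $u=\hat\gamma_r^{(1)}$,
$$\|g\|_\infty\le2\lambda,\qquad\|f\|_1+\|\bar f\|_1\le Cs\mu^2,\qquad\|v^{(1)}\|_1\le C(k\mu+s\mu^2).\tag{14}$$

The summands in (5) are
$$(\varepsilon_{t+1,j}+\delta^\top X_t)(Z_{t,r}-v^\top Y_t).$$
Given the three groups, their mean is $\delta_r-\delta^\top(Gv)^{(1)}$. Apply Lemma 7 to the three products that involve $\delta$ or $v$. With conditional probability at least $1-Ce^{-x}$, the expression (5) equals
$$A_{jr}+\frac2n\sum_{t>n/2}\varepsilon_{t+1,j}Z_{t,r}-\delta^\top(Gv)^{(1)}\tag{15}$$
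up to an error of at most $C\mu\sqrt{sx/n}$.

It remains to bound the bias $\delta^\top(Gv)^{(1)}=\lambda\delta^\top\bar z^{(1)}+\delta^\top\bar\xi^{(1)}$. In the first term substitute $\delta=\Omega g-\Omega f$. In the part containing $g$, express $\lambda\bar z^{(1)}$ by the second identity in (13). The result is
$$\delta^\top(Gv)^{(1)}=g^\top v^{(1)}+g^\top\Omega\bar f-\lambda(\bar z^{(1)})^\top\Omega f+w^\top\bar\xi,\qquad w=\binom\delta0-\Pi^\top\Omega g.$$
By (14) and $\|\Omega\|_1\le K$, the first three terms are bounded by $C(k\mu^2+s\mu^3)$.

Since $\Omega g=\delta+\Omega f$, we have $\|w\|_2\le C\sqrt s\,\mu$. The vector $w$ depends only on the first two groups. Hence (8), applied to the third group, bounds the last term by $C\mu\sqrt{sx/n}$ outside an event of probability $Ce^{-x}$. This proves the first assertion.

For the second assertion, work on the events of Lemma 9 for all $j$ and $r$, and index $\delta$ and $v$ accordingly. The conditional means of $\hat\varepsilon_{t+1,j}\hat\varepsilon_{t+1,j'}$ and $\hat Z_{t,r}\hat Z_{t,r'}$ are
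$$\Sigma_{jj'}+\delta_j^\top\Gamma\delta_{j'}\qquad\text{and}\qquad\Omega_{rr'}-e_r^\top v_{r'}^{(1)}-e_{r'}^\top v_r^{(1)}+v_r^\top Gv_{r'}.$$
The quadratic terms are $O(s\mu^2)$. By (13) and (14), $\|v_r^{(1)}\|_\infty\le C(\mu+s\mu^2)$. Lemma 7 with $x=3L$ and a union bound complete the proof. ∎

*Proof of Corollary 2.* Theorem 1 gives $\sqrt n\Delta_{jr}=o_P(1)$ and the consistency of $\hat\sigma_{jr}^2$. The variables $\varepsilon_{t+1,j}Z_{t,r}$ are 1-dependent martingale differences with bounded fourth moments and variance $\Sigma_{jj}\Omega_{rr}\ge K^{-2}$. The central limit theorem therefore applies along every sequence of parameters. ∎

*Proof of Theorem 3.* We use two consequences of Theorems 2 and 3 of Chernozhukov et al. (2015). Take two centered Gaussian vectors of dimension at most $p^2$, the first with unit variances, whose covariances differ entrywise by at most $\epsilon\ge1/p$. The Kolmogorov distance between their maximum norms is then at most $C(\epsilon L^2)^{1/3}$. Also, the maximum norm of the first vector falls in any given interval of length $y$ with probability at most $Cy\sqrt L$.

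Let $W^0$ be a centered Gaussian matrix with $\operatorname{Cov}(W^0_{jr},W^0_{j'r'})=\Sigma_{jj'}\Omega_{rr'}$. Let $T^0$ be the maximum over $\mathcal G$ of $|W^0_{jr}|/(\Sigma_{jj}\Omega_{rr})^{1/2}$. The conditional covariances of $W^*$ are $\hat\Sigma_{jj'}\hat\Omega_{rr'}$, and $(\mu+s\mu^2)L^2\to0$. By Theorem 1, the Kolmogorov distance between $T_n^*$ and $T^0$ is $o_P(1)$.

Next write
$$W=n^{-1/2}\sum_{t=1}^n\varepsilon_{t+1}Z_t^\top=n^{-1/2}\sum_{t=2,4,\dots,n}\big(\varepsilon_tZ_{t-1}^\top+\varepsilon_{t+1}Z_t^\top\big).$$
Given the innovations with odd index, $W$ is centered Gaussian. The conditional covariance of $W_{jr}$ and $W_{j'r'}$ is
$$\frac1n\sum_{t=2,4,\dots,n}\Big(\Sigma_{jj'}Z_{t-1,r}Z_{t-1,r'}+\Omega_{rr'}\varepsilon_{t+1,j}\varepsilon_{t+1,j'}+1_{\{j=r'\}}Z_{t-1,r}\varepsilon_{t+1,j'}+1_{\{j'=r\}}Z_{t-1,r'}\varepsilon_{t+1,j}\Big).$$
Apply Lemma 7 to the i.i.d. sequence $\varepsilon_1,\varepsilon_3,\dots$. With probability tending to one, all these covariances are within $C\mu$ of $\Sigma_{jj'}\Omega_{rr'}$. So the standardized maximum of $W$ is also at Kolmogorov distance $o(1)$ from $T^0$.

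Finally, Theorem 1 with $x=3L$ and a union bound give $\sqrt n\max_{j,r}|\Delta_{jr}|=o_P(L^{-1/2})$. Studentization changes the maximum by $O_P((\mu+s\mu^2)\sqrt L)=o_P(L^{-1/2})$. The anti-concentration bound completes the proof. ∎

The lower bounds rest on the following lemma.

**Lemma 11.** *Let $Q$ be a centered Gaussian law under which $U,V_1,\dots,V_M$ are independent. Suppose that the $V_i$ are identically distributed with dimension at most $Cn$, and that all covariance eigenvalues are at least $1/C$.*

*For each $S\subset\{1,\dots,M\}$ of size $m$, let $P_S$ be the centered Gaussian law obtained by the following changes: add $D_1$ to $\operatorname{Cov}(U,V_i)$ and $D_2$ to $\operatorname{Var}(V_i)$ for $i\in S$, and add $D_3$ to $\operatorname{Cov}(V_i,V_{i'})$ for distinct $i,i'\in S$. Suppose that*
$$\|D_1\|_2+\|D_2\|_2\le C\tau,\qquad\|D_3\|_2\le C\tau^2,\qquad\tau=c_1\mu,$$
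*and that $m\mu^2\le1$, $m^{2+\nu}\le p$ and $M\ge p/3$. If $c_1$ is a sufficiently small constant, the total variation distance between $Q$ and the uniform mixture $\bar P$ of the $P_S$ tends to zero.*

*Proof.* Let $\mathcal L_S=dP_S/dQ$, which depends only on $U$ and $(V_i)_{i\in S}$. Put $T=S\cap S'$. Under $Q$, the variables $\mathcal L_S$ and $\mathcal L_{S'}$ are conditionally independent given $(U,(V_i)_{i\in T})$. This vector has the same law under $P_S$ and $P_{S'}$, so both conditional means equal its likelihood ratio.

After whitening with respect to $Q$, write the covariance of this vector under $P_S$ as $I+E_T$. Every non-zero block of $E_T$ has rank at most $Cn$. Hence
$$\|E_T\|_2\le C(\sqrt m\,\tau+m\tau^2)\le\tfrac12,\qquad\|E_T\|_F^2\le Cn(|T|\tau^2+|T|^2\tau^4)\le Cc_1^2|T|L.$$
A Gaussian integration gives
$$E_Q\mathcal L_S\mathcal L_{S'}=\det(I-E_T^2)^{-1/2}\le\exp(\|E_T\|_F^2)\le p^{Cc_1^2|T|}.$$
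For independent uniform $S,S'$, the variable $|T|$ is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2(\bar P,Q)\le\exp\big(m^2p^{Cc_1^2}/M\big).$$
This tends to one if $Cc_1^2<\nu/(2+\nu)$. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 1. For the lower bound it suffices to treat the three terms of $\psi_n$ separately. In each case we find a mixture of admissible laws, with a common value of $A_{jr}$, within total variation distance $1/3$ of the law $Q$ given by $(A,\Sigma)=(0,I_p)$. Every estimator then errs by at least $|A_{jr}|/2$ with probability at least $1/3$ under one of these laws.

For the term $n^{-1/2}$, take $A=cn^{-1/2}e_je_r^\top$ and $\Sigma=I_p$. The Kullback–Leibler divergence is $O(c^2)$. Since $\mu^2\le n^{-1/2}$, this also covers the term $s\mu^3$ when $s\le3$ and the term $k\mu^2$ when $k=1$.

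*The term $s\mu^3$.* Form $M=\lfloor(p-2)/2\rfloor$ disjoint pairs $(a_i,b_i)$ from the indices other than $j,r$. Let $m=\lfloor(s-1)/3\rfloor$, $\tau=c_1\mu$ and $\phi=\tau$. For $|S|=m$, let the non-zero coefficients be
$$A_{a_ib_i}=\phi,\quad A_{rb_i}=A_{ja_i}=\tau\quad(i\in S),\qquad A_{jr}=-m\phi\tau^2.\tag{16}$$
Take $\Sigma$ diagonal, with
$$\Sigma_{a_ia_i}=1-\phi^2\ \ (i\in S),\qquad\Sigma_{rr}=1-m\tau^2,\qquad\Sigma_{jj}=1-m\tau^2+A_{jr}^2,$$
and with ones elsewhere on the diagonal. All series then have unit variance. For small $c_1$ we have $\|A\|_F\le\rho$ and $(A,\Sigma)\in\Theta(s,1)$.

Put $U_t=(X_{t+2,j},X_{t+1,r})$ and $V_{t,i}=(X_{t+1,a_i},X_{t,b_i})$. The vectors $(U_t,V_{t,1},\dots,V_{t,M})$ are i.i.d. in $t$, since they involve disjoint sets of independent innovations. For $-2\le t\le n+1$ they contain the observations, apart from at most one independent white noise series.

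The two entries of $U_t$ have covariance $A_{jr}+m\phi\tau^2=0$, so $U_t$ is standard normal. Different pairs are uncorrelated. For $i\in S$, the entries of $V_{t,i}$ have covariance $\phi$, and
$$\operatorname{Cov}(U_t,V_{t,i})=\tau\begin{pmatrix}1+\phi A_{jr}&\phi+A_{jr}\\ \phi&1\end{pmatrix}.$$
Lemma 11 applies to these vectors stacked over $t$, and $|A_{jr}|\ge cs\mu^3$.

*The term $k\mu^2$.* Let $m=k-1$, and let $S$ range over the $m$-subsets of the indices other than $j,r$. Set
$$\Sigma_{ri}=\Sigma_{ir}=A_{ji}=\tau\quad(i\in S),\qquad A_{jr}=-m\tau^2,\qquad\Sigma_{jj}=1-m\tau^2+A_{jr}^2,$$
and leave all other entries as in $(0,I_p)$. Then $\|\Sigma-I_p\|_1\le m\tau\le1/2$, and $\Sigma$ is block diagonal with blocks of size at most $k$. Also $|A|_0=k\le s$ and $\|A\|_F\le\rho$. So $(A,\Sigma)\in\Theta(s,k)$.

Take $U_t=(X_{t+1,j},X_{t,r})$ and $V_{t,i}=X_{t,i}$. These are again i.i.d. in $t$, and $U_t$ is standard normal. The only change from $Q$ is
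$$\operatorname{Cov}(U_t,V_{t,i})=\tau(1+A_{jr},1)^\top\qquad(i\in S).\tag{17}$$
Lemma 11 applies, and $|A_{jr}|\ge ck\mu^2$. ∎

*Proof of Theorem 5.* Choose $K$ and $\rho_0<\rho<1$ such that $\|A_0^l\|_2\le K\rho_0^l$ and $\Sigma$ satisfies Assumption 1. Expanding powers gives $\|(A_0\oplus0+E)^l\|_2\le K(\rho_0+K\|E\|_2)^l$. Hence $\mathcal A_n\times\{\Sigma\}\subset\Theta(s,1)$ for large $n$.

We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). If the laws $Q_{n,\vartheta}$, $\vartheta\in\mathbb R$, are locally asymptotically normal with information $\iota$, then all estimators $\hat\vartheta_n$ satisfy
$$\sup_{H\text{ finite}}\liminf_n\max_{\vartheta\in H}E_{n,\vartheta}\,\ell(\hat\vartheta_n-\vartheta)\ge E\,\ell(\mathcal N(0,1/\iota)).\tag{18}$$

*Part (a).* For the lower bound, apply (18) to the $p_0$-dimensional path
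$$A_0+\vartheta n^{-1/2}e_je_r^\top\Gamma_0^{-1}/(\Gamma_0^{-1})_{rr}.$$
Its information is $\{\Sigma_{0,jj}(\Gamma_0^{-1})_{rr}\}^{-1}$.

For the upper bound, all orders below are uniform over $\mathcal A_n$. By (12), Theorem 1 and the series $\Gamma=\sum_lA^l\Sigma(A^l)^\top$, we have $\|\hat\Gamma-\Gamma\|_2=O_P(\sqrt s\,\mu)$. Both matrices are diagonal outside the $O_P(s)$ indices of the non-zero rows of $A$ and $\hat A$. With $u=\Gamma^{-1}e_r$, it follows that
$$\|\hat u-u\|_2=O_P(\sqrt s\,\mu),\qquad\|\hat u-u\|_1=O_P(s\mu)=o_P(1).$$
Put $\tilde\Gamma=n^{-1}\sum_tX_tX_t^\top$, $\xi=n^{-1}\sum_tX_t\varepsilon_{t+1,j}$, $\delta=(A-\hat A)^\top e_j$ and $b=\tilde\Gamma\hat u-e_r$. Then
$$\hat A_{jr}^{(de)}-A_{jr}=\Big(\hat u^\top\xi+\sum_{a\ne r}\delta_ab_a\Big)\Big/(1+b_r).$$
Decompose
$$b=\Gamma(\hat u-u)+(\tilde\Gamma-\Gamma)u+(\tilde\Gamma-\Gamma)(\hat u-u).$$
The first term has Euclidean norm $O_P(\sqrt s\,\mu)$. By Lemma 7, the other two terms and $\xi$ have maximum norm $O_P(\mu)$. Hence $b_r=o_P(1)$, and
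$$\sum_a|\delta_ab_a|+|(\hat u-u)^\top\xi|=O_P(s\mu^2)=o_P(n^{-1/2}).$$
The martingale central limit theorem applies to $\sqrt n\,u^\top\xi$, whose conditional variance converges by Lemma 7. Since $(\Gamma^{-1})_{rr}\to(\Gamma_0^{-1})_{rr}$ on $\mathcal A_n$, part (a) follows.

*Part (b).* The upper bound is Corollary 2. For the lower bound, let $\tau=c_1\mu$ and
$$m=\big\lfloor\min\{s/(4p_0),\,n^{0.55}/L\}\big\rfloor.$$
Then $\sqrt n\,m\tau^2\to\infty$ and $m\tau^2=o(n^{-2/5})$. For fixed $\vartheta$, put $\tau'=-\vartheta/(\sqrt n\,m\tau)$, which is $o(\tau)$.

Let $U_t$ denote the first $p_0$ series. For an $m$-subset $S$ of the remaining indices, let $P_{\vartheta,S}$ be the law of the VAR(1) process
$$U_t=(A_0+\vartheta n^{-1/2}e_je_r^\top)U_{t-1}+\tau'e_j\sum_{i\in S}X_{t-1,i}+\varepsilon_t^U,$$
$$X_{t,i}=1_{\{i\in S\}}\,\tau\,e_r^\top A_0U_{t-1}+\varepsilon_{t,i}\qquad(i>p_0).$$
Its coefficient matrix has at most $p_0^2+(p_0+1)m\le s$ non-zero entries, and it lies in $\mathcal A_n$ for large $n$. Its $(j,r)$ entry is $A_{0,jr}+\vartheta/\sqrt n$.

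Substituting the second equation into the first gives
$$U_t=A_0U_{t-1}+\vartheta n^{-1/2}e_je_r^\top(U_{t-1}-A_0U_{t-2})+\tilde\varepsilon_t,\tag{19}$$
where $\tilde\varepsilon_t=\varepsilon_t^U+\tau'e_j\sum_{i\in S}\varepsilon_{t-1,i}$. These variables are i.i.d. and independent of the past of $U$. Their covariance is $\Sigma_0+m\tau'^2e_je_j^\top$, and
$$m\tau'^2=\vartheta^2/(nm\tau^2)=o(n^{-1/2}).$$

Let $Q_{n,\vartheta}$ be the law under which $U$ is the stationary VAR(2) process (19) and all other series are independent standard white noise. Stack the observations over time, and write $V_i=(X_{t,i})_t$. The spectral density of $U$ is bounded above and below. For $i\in S$, the cross-covariance operator of $U$ and $(\varepsilon_{t,i})_t$ under $P_{\vartheta,S}$ has norm $O(|\tau'|)$. Thus, for $i,i'\in S$ and large $n$,
$$\|\operatorname{Cov}(U,V_i)\|_2\le C\tau,\qquad\|\operatorname{Cov}(V_i,V_{i'})-1_{\{i=i'\}}I\|_2\le C\tau^2,$$
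with $C$ independent of $\vartheta$. These matrices do not depend on the choice of $i,i',S$. By Lemma 11, the mixture of the $P_{\vartheta,S}$ is at total variation distance $o(1)$ from $Q_{n,\vartheta}$.

The process (19) has fixed dimension. The change in its initial law and the $o(n^{-1/2})$ change in its innovation covariance contribute $o_P(1)$ to the log likelihood ratio. So, under $Q_{n,0}$,
$$\log\frac{dQ_{n,\vartheta}}{dQ_{n,0}}=\frac{\vartheta}{\sqrt n\,\Sigma_{0,jj}}\sum_{t=1}^n\varepsilon_{t+1,j}\varepsilon_{t,r}-\frac{\vartheta^2\Sigma_{0,rr}}{2\Sigma_{0,jj}}+o_P(1).$$
This is local asymptotic normality with information $\Sigma_{0,rr}/\Sigma_{0,jj}$. Since $\ell$ is bounded, the risk under $Q_{n,\vartheta}$ is at most the maximal risk over $\mathcal A_n$ plus $o(1)$. Now apply (18) with $\hat\vartheta_n=\sqrt n(\check a-A_{0,jr})$. ∎

*Proof of Theorem 6.* (a) For the upper bound, run Steps 2 and 3 with $F=\emptyset$. As $\Sigma$ is diagonal, $\beta_j$ and $\gamma_r$ have at most $k_1+1$ non-zero entries. Lemmas 7–9 do not use the bound on $|A|_0$, so (15) holds with $k_1$ in place of $s$. The bias is at most $C\|\delta\|_2\|v\|_2\le Ck_1\mu^2$.

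The lower bound $n^{-1/2}$ is obtained as before. For the other term, use (16) with $m=k_1-1$ and $\phi=\rho/2$. This time set $A_{a_ib_i}=\phi$ and $\Sigma_{a_ia_i}=1-\phi^2$ for all $i\le M$, both under $Q$ and under every $P_S$. For small $c_1$ and large $n$ we have $\|A\|_2\le\rho$ and $|A|_0\le M+2m+1\le p$, and all these processes belong to $\Theta'(k_1)$. The covariance calculation is unchanged, and now $D_2=D_3=0$. Lemma 11 applies, with $|A_{jr}|=m\phi\tau^2\ge ck_1\mu^2$.

(b) Let $m=\lfloor(s-1)/2\rfloor$, and let all series other than $j,r$ be standard white noise. For an $m$-subset $S$ of these series, set
$$X_{t,r}=\tau\sum_{i\in S}X_{t-1,i}+\varepsilon_{t,r},\qquad X_{t,j}=-m\tau^2X_{t-1,r}+\tau\sum_{i\in S}X_{t-2,i}+\varepsilon_{t,j},$$
with independent innovations scaled so that both series have unit variance. The vectors $U_t=(X_{t+2,j},X_{t+1,r})$ and $V_{t,i}=X_{t,i}$ have the law described in (17). Lemma 11 applies, and the target equals $-m\tau^2$. ∎
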